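# MIXING UP AND DOWN ITERATIONS IN DUAL COORDINATE STEP METHODS

Claude

*Autonomous unpublished manuscript*

The ε-relaxation method for minimum-cost flow can raise prices at nodes with a surplus or lower them at nodes with a deficit, but it may cycle if it does both. We ask whether choosing the direction by a coin toss yields an efficient method. It does not. For every fixed coin, fair or biased, we give $N$-node instances with costs 0 and 1 and constant flow bounds on which the method, with $\varepsilon=1$ and suitable initial prices and fixed tie-breaking orders, takes $e^{\Omega(N)}$ expected iterations. For zero-cost problems with one unit of surplus, we show that the tolerable frequency of down iterations is $1/N$, up to a logarithmic factor. We then present a variant in which the flow is a function of one counter per node. With any fixed biased coin and any choice of nodes, it solves a feasible integer problem of total capacity $U$ and largest absolute cost $C$ in $O(NU\log NC)$ expected time. With a fair coin the bound is $O(N^2U^2\log NC)$. If the optimal flow is unique and $\varepsilon=1/(N+1)$, the variant terminates under every mixing that neglects no node.

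*Key words:* Network flows, relaxation, down iterations, randomized algorithms, complexity.

## 1. Introduction

The dual of the minimum-cost flow problem treats price rises and price drops alike, but the ε-relaxation method uses only one of the two. Bertsekas and Eckstein [5, Section 3] point out that its *up iteration* has a mirror image, the *down iteration*, and that an arbitrary mixture of the two need not terminate. They also suggest that a limited number of down iterations might be useful.

A cycling example depends on exact timing, so one might expect a little randomness to destroy it. Processors running on independent random clocks would supply that randomness without any coordination. This raises three questions. Is random mixing efficient? How often can down iterations safely be used? Is there a method of the same kind in which the two directions can be mixed freely?

Section 2 gives the definitions and reviews earlier work. Section 3 shows that random mixing can take exponential time, whatever the bias of the coin. The examples have one unit of surplus and small integer data, and they use initial prices and fixed tie-breaking orders of our choosing. For zero-cost problems with one unit of surplus, the same section locates the tolerable frequency of down iterations.

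Section 4 introduces the *counter method*, a dual coordinate step method in which a down step exactly undoes an up step. Section 5 bounds its running time under random mixing. It also shows that when the optimal flow is unique and $\varepsilon=1/(N+1)$, no mixing that attends to all nodes can make it cycle. Section 6 adds scaling. For unit capacities and any fixed biased coin, the expected time is $O(NA\log NC)$, where $A$ is the number of arcs. This equals the bound of [5] for the one-directional auction algorithm. After a random perturbation of the costs, we also obtain a polynomial bound on the number of rounds under adversarial mixing. Section 7 lists what remains open.

## 2. History and overview

Consider a directed graph with $N$ nodes and $A$ arcs, without loops or isolated nodes. The minimum-cost flow problem is

$$\text{minimize}\quad \sum_{(i,j)} a_{ij}f_{ij} \tag{MCF}$$

subject to $b_{ij}\le f_{ij}\le c_{ij}$ for all arcs and $g_i=0$ for all nodes, where

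$$g_i=s_i+\sum_{(j,i)}f_{ji}-\sum_{(i,j)}f_{ij}$$

is the *surplus* of node $i$. We assume throughout that the data are integers, that $b_{ij}<c_{ij}$, and that the problem is feasible. The surpluses then sum to zero for every $f$. We let $C\ge1$ bound the absolute costs, and put

$$u_{ij}=c_{ij}-b_{ij},\qquad U=\sum_{(i,j)}u_{ij}.$$

An arc $(i,j)$ gives a *residual arc* $i\to j$ of cost $a_{ij}$ if $f_{ij}<c_{ij}$, and a residual arc $j\to i$ of cost $-a_{ij}$ if $f_{ij}>b_{ij}$. A flow $f$ within its bounds and a price vector $p$ satisfy *ε-complementary slackness* (ε-CS) if

$$p_i-p_j\le a+\varepsilon\quad\text{for every residual arc } i\to j \text{ of cost } a. \tag{1}$$

A residual arc is *admissible* if equality holds. We work with integer flows, integer prices and $\varepsilon=1$. A smaller value $\varepsilon=1/k$ is obtained by multiplying the costs by $k$. We use the following fact.

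**(F1)** [5, Proposition 1] If all costs are multiples of $N+1$, a feasible flow that satisfies 1-CS with some price vector is optimal.

### Up and down iterations

An up iteration applies to a node $i$ with $g_i>0$. It sends flow along admissible arcs leaving $i$ until $g_i=0$. Whenever there is no such arc, it raises $p_i$ as far as (1) allows. A down iteration applies to a node with $g_i<0$. It draws flow along admissible arcs entering $i$ until $g_i=0$, and lowers $p_i$ as far as (1) allows whenever there is no such arc. The method terminates when all surpluses are zero.

If an iteration ends with no admissible arc of the relevant direction left, it may make one further, *degenerate*, price change. This change is by $\varepsilon$ if (1) imposes no limit. Our results hold with or without degenerate changes.

To break ties, each node has a fixed *up order* and a fixed *down order* of its neighbors, and uses the first admissible arc in the relevant order. For one direction alone the following is known.

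**(F2)** [5, Lemma 4 and Proposition 3] Suppose that the initial admissible arcs form an acyclic graph, and that some feasible flow satisfies $O(1)$-CS with the initial prices. Then up iterations, performed in the sweep order of [5], terminate in $O(N^3)$ time.

Reversing all arcs and negating the supplies and prices interchanges the two kinds of iteration. Hence (F2) also holds for down iterations.

By *λ-mixing* we mean that each iteration is, independently, a down iteration with probability $\lambda$ and an up iteration otherwise. In Section 3 there is always exactly one node of each sign, so the direction determines the node. Choosing a node of nonzero surplus uniformly at random is then the case $\lambda=1/2$.

### Two-sided methods

Bertsekas, Castañon and Tsaknakis [4] combine forward and reverse auctions for the assignment problem. They secure termination by changing direction only after the assignment has grown.

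The closest positive result that we know is that of Assadi, Khanna, Li and Vohra [3], for a bipartite market in which both sides bid by minimum increments within a bounded price range. They show that one mechanism can cycle, and that a randomized mechanism converges in a number of steps polynomial in the number of agents and price levels. The random walk argument of Proposition 4 is of the kind they use. Our results apply to general flow problems, to any coin and any choice of nodes, and (in Propositions 5 and 7) to adversarial choices of direction.

There is a parallel in stable marriage, where random resolution of blocking pairs converges with probability one [17] but can take exponential time [1]. Proposition 2 is related to moving target search [16], in which a pursuer must be faster than its target.

### Monotone methods

Several ingredients of the counter method are known. Relaxation is monotone when the arc costs are strictly convex [6]. Salary adjustment processes [9] and the fixed point description of stable matchings [2] have a similar order structure. Serving arcs in rotation is the rotor-router rule [15], and resembles the current-arc pointer of [14]. Lemma 4 is a least action principle, as in [7]. Friedrich and Levine [11] use forward steps, backward steps and the removal of rotor cycles to simulate growth models.

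What we add is a rule that brings costs and capacities into this framework while preserving ε-CS, together with the analysis of mixing. Our subject is local methods, and we do not improve the best serial bounds for (MCF), for which see [8].

## 3. Mixing in the ε-relaxation method

### Two tokens

In the networks below, the initial flow is zero, one node has supply $1$, and one has supply $-1$. We regard the unit of surplus as a token ⊕ and the unit of deficit as a token ⊖. The method terminates when they meet.

All arcs have bounds $[-5,5]$, with one exception noted in Lemma 1, and flows will stay in $[-4,4]$. The prices will always satisfy $p_i-p_j-a_{ij}=\pm1$ on every arc $(i,j)$. We say that $i$ is *above* $j$ if the sign is $+$, and that $j$ is above $i$ if it is $-$. The iterations now take a simple form.

- If ⊕ is at a node that is below all its neighbors, the price of that node rises by 2. In any case, ⊕ then moves to the first neighbor in the up order that is below its node.
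- If ⊖ is at a node that is above all its neighbors, the price of that node drops by 2. In any case, ⊖ then moves to the first neighbor in the down order that is above its node.

We call either price change a *flip*. It reverses the relation of the node to all its neighbors, as in link reversal [12]. The arc just used remains admissible, so no degenerate change occurs.

Cycling is easy to produce. Take a zero-cost star whose center has price 0 and whose leaves 1, 2, 3 have prices $-1,1,1$. Put ⊕ at leaf 1 and ⊖ at leaf 2. Two down iterations take ⊖ to leaf 3, and two up iterations then take ⊕ to leaf 2. This is the initial state, rotated. Thus ε-relaxation can cycle even when there is only one feasible flow.

Under random mixing this example ends quickly, because the tokens meet at the center. We shall build a network in which ⊕ signals to ⊖ when it is time to get out of the way.

### Cells

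A *cell* is a network attached to a node $h$ by a single zero-cost arc from $h$ to a node $y$. It has three distinguished states, with prices measured relative to $p_h$.

- In the *full* state, $y$ is above $h$, all flows are zero, and admissible arcs lead from higher to lower prices.
- The *stale* state results from the full state when $p_h$ rises by 2.
- In the *empty* state, $y$ is below $h$.

A cell has *type* $(\alpha,\varphi,\psi)$ if the following hold, counting the first move out of $h$.

- When ⊖ enters the full cell, it returns to $h$ after $\alpha$ moves and leaves the cell empty.
- When ⊕ enters the empty cell, it returns after $\varphi$ moves and leaves the cell full.
- When ⊕ enters the stale cell, it returns after $\psi$ moves and leaves the cell full.

**Lemma 1.** (a) *For each $k\ge1$ there is a zero-cost cell of type $(k(k+1),\,k(k+1),\,2k)$.*

(b) *There is a cell of type $(51,33,16)$ with costs 0 and 1.*

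**Proof.** (a) Take a path $h=y_0,y_1,\dots,y_k$, in which both orders at $y_j$ prefer $y_{j+1}$. It is full when $p_{y_j}=p_h+j$ for all $j$, and empty when $p_{y_j}=p_h-j$ for all $j$. The nodes beyond $y_1$ form a cell of length $k-1$ attached to $y_1$.

In a stale cell, ⊕ moves to $y_1$, flips it, restores the shorter cell (now stale), and returns. In an empty cell it does the same, except that it fills the shorter cell before flipping $y_1$. Hence

$$\psi_k=2+\psi_{k-1},\qquad \varphi_k=2+\varphi_{k-1}+\psi_{k-1},\qquad \psi_0=\varphi_0=0.$$

These give $\psi_k=2k$ and $\varphi_k=k(k+1)$. By symmetry $\alpha_k=\varphi_k$. The flows lie in $[-1,1]$ and return to zero after each visit.

(b) Take a zero-cost path $h,y,z$ and attach three triangles at $z$. A triangle has two new nodes $u,v$, arcs $(z,u)$ and $(u,v)$ of cost 0, and an arc $(v,z)$ of cost 1. The arc $(z,u)$ is the exception mentioned above: its bounds are $[-5,0]$. The orders are as follows.

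| Node | Up order | Down order |
|---|---|---|
| $y$ | $z,h$ | the same |
| $z$ | $u_1,v_1,u_2,v_2,u_3,v_3,y$ | the same |
| $u$ | $v,z$ | $z,v$ |
| $v$ | $z,u$ | the same |

Call a triangle *high* if $(p_u,p_v)=(p_z+1,p_z+2)$, and *low* if $(p_u,p_v)=(p_z-1,p_z)$. Both $u$ and $v$ are above $z$ in the first case and below $z$ in the second. In both cases $v$ is above $u$. An upward flip of $z$ turns high triangles into low ones, and a downward flip does the reverse.

Marking flips by asterisks, we have three possible laps.

1. In a high triangle, ⊖ follows $z,u,v^*,z,u^*,z$. These 5 moves make it low and decrease each of its three flows by one.
2. In a low triangle with $f_{zu}<0$, ⊕ follows $z,u^*,v^*,z$. These 3 moves make it high and increase each flow by one.
3. In a low triangle with $f_{zu}=0$, ⊕ cannot use $(z,u)$ and follows $z,v,u^*,v^*,z$. These 4 moves make it high and leave the flows unchanged.

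The exceptional bound has no other effect. Whenever ⊕ saturates or skips $(z,u)$, the arc $z\to v$ is admissible, so $p_z$ does not rise further. In lap 1, the move from $u$ to $z$ leaves $f_{zu}<0$.

The cell is full when $(p_y,p_z)=(p_h+1,p_h+2)$ and the triangles are high with zero flows. It is empty when $(p_y,p_z)=(p_h-1,p_h-2)$ and the triangles are low with flows $-3$. Let $T$ denote one lap in each triangle, ending at $z$. Both ⊖ in a full cell and ⊕ in an empty cell follow

$$h,\ y,\ z\,T,\ z^*T,\ y^*,\ z^*T,\ y,\ h.$$

There are six moves outside the triangles, and nine laps. For ⊖ the laps are of the first kind, giving 51 moves. For ⊕ they are of the second kind, giving 33 moves. In a stale cell, ⊕ follows $h,y^*,z^*T,y,h$ with laps of the third kind, giving 16 moves. All flows remain in $[-4,1]$. □

The purpose of the second cell is the inequality $51>33+16$. Emptying it takes longer than filling it and then restoring it from the stale state.

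### The network

Fix a cell of type $(\alpha,\varphi,\psi)$ and positive integers $n$ and $q$. The network has two identical sides. One side has a *hub* $m$, a *home* $h$, a *door* $d$ and a *waiting node* $w$. There are $q$ cells attached to $h$, and $n$ leaves attached to $w$. The nodes of the other side are primed. The remaining arcs join the pairs

$$mm',\qquad mh,\ md,\ mw,\qquad m'h',\ m'd',\ m'w',\qquad h'd,\ dd',\ d'h.$$

All arcs outside the cells have cost zero. The relevant orders are given below, with primes interchanged on the other side.

| Node | Up order | Down order |
|---|---|---|
| $m$ | $h,d,w,m'$ | arbitrary |
| $h$ | cells, $m$, $d'$ | $d'$, cells, $m$ |
| $d$ | $m$ first | $d'$ first |
| $w$ | leaves, $m$ | arbitrary |

Initially all cells are full, ⊕ is at $m$, and ⊖ is at $h'$. The prices are

$$p_m=0,\qquad p_{m'}=p_h=p_d=p_w=1,\qquad p_{h'}=p_{d'}=p_{w'}=2, \tag{2}$$

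and each leaf is priced one higher than its waiting node.

Admissible arcs lead to lower prices, so they form an acyclic graph. Sending one unit along $m,m',h'$ gives a feasible flow that satisfies 1-CS with these prices. Thus the hypotheses of (F2) hold.

### Regular schedules

Put

$$\Lambda=(\alpha+\varphi+\psi)q+4n+11.$$

An infinite sequence of directions is *regular up to time $t$* if the following hold for all blocks of consecutive iterations that begin among the first $t$.

- **(R1)** Each block of length $2n$ contains at least $\alpha+2$ down iterations.
- **(R2)** Each block of length $\Lambda$ contains fewer than $\alpha q$ down iterations.

**Lemma 2.** *If the sequence of directions is regular up to time $t$, the method does not terminate within $t$ iterations.*

**Proof.** We divide the execution into *stages*. At the start of a stage, up to an exchange of sides and a constant added to all prices, the following will hold:

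- the prices outside the cells are as they were initially;
- ⊕ is at $m$, and ⊖ is at $h'$ or is emptying one of its cells;
- every other cell is full or empty.

We first describe a stage on the assumption that neither of two failures occurs. The first failure is that ⊖ has not reached $h$ by the time ⊕ returns from $w$ to $m$. The second is that ⊖ must move from a home that has no full cell while the adjacent door is below that home.

*Preparing the new home.* The token ⊕ flips $m$ to price 2 and moves to $h$, where it fills the empty cells. Now $h$ is below all its neighbors, so ⊕ flips it to 3. It restores all $q$ cells, which have become stale, and returns to $m$. It then moves to $d$, flips it to 3, and returns to $m$.

Until this last flip, both $d$ and $m'$ are below $h'$. So ⊖ spends this time emptying cells of $h'$, and the tokens do not interact.

*Changing homes.* Now $d$ is above $h'$. After finishing its current cell, ⊖ moves from $h'$ to $d$, flips it to 1, and moves to $d'$. From there it moves to $h$ if $p_d=1$, and back to $d$ if $p_d=3$. Once at $h$, it empties cells of $h$ for the rest of the stage, since $d'$ and $m$ are below $h$.

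Meanwhile, whenever ⊕ moves from $m$ and $p_d=1$, it goes to $d$, flips it to 3, and returns. The tokens may therefore take turns at $d$ any number of times. They cannot meet there. Indeed, ⊕ occupies $d$ only while $p_d=1$, and ⊖ only while $p_d=3$, because each leaves $d$ in the iteration in which it flips it.

The first time ⊕ moves from $m$ with $p_d=3$, it goes to $w$. It flips $w$ and each leaf, and returns to $m$ after $2n+1$ further moves. By assumption ⊖ has then reached $h$. If $p_d=1$, the token ⊕ visits $d$ once more. Finally it moves to $m'$.

The prices of $m,h,d,w$ and the leaves of $w$ have each risen by 2. This gives (2) again, with the sides exchanged and 1 added, and a new stage begins. Outside the cells, ⊖ uses only the path $h',d,d',h$, and ⊕ uses only the remaining arcs, which form a tree. The flows on all these arcs therefore stay in $[-1,1]$.

*Excluding the failures.* Consider the earliest failure among the first $t$ iterations. The description above is valid until then.

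When ⊕ arrives at $w$, the token ⊖ either has reached $h$ or needs at most $(\alpha-1)+3$ moves to do so. By (R1) it gets these moves within the next $2n$ iterations, before ⊕ is back at $m$. So the failure is not of the first kind.

Next consider a *stay* of ⊖ at a home, from its arrival until it leaves for a door. All $q$ cells are full on arrival, so a failure of the second kind requires $\alpha q$ down iterations within one stay. We count the up iterations in a stay.

In the stage in which the stay begins, ⊕ has left at most one visit to the door, one visit to the waiting node and its leaves, and the move between hubs. These take at most $2+(2n+2)+1$ moves. In the next stage, the stay ends before ⊕ returns from the waiting node. Until it ends, ⊕ makes at most $2+(\varphi+\psi)q$ moves for the other home, 2 for the door, and $2n+2$ for the waiting node. The total is at most $\Lambda-\alpha q$, and the same bound covers the initial stay.

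Thus the first $\alpha q$ down iterations of the stay would lie in a block of length $\Lambda$, contrary to (R2). □

### The lower bound

**Proposition 1.** (a) *There are constants $K,c>0$ and instances with arbitrarily large $N$ such that, for all $\lambda\in(0,1/2]$ and all $t\ge1$, λ-mixing terminates within $t$ iterations with probability at most*

$$K\,t\,e^{-c\lambda N}. \tag{3}$$

*The instances have $O(N)$ arcs, costs 0 and 1, flow bounds in $[-5,5]$, one unit of surplus, fixed up and down orders, and initial prices in $[0,N]$. They satisfy the hypotheses of* (F2).

(b) *For each $\lambda_0<1/2$, the same holds for $\lambda\in(0,\lambda_0]$ with all costs zero. The instances and constants depend on $\lambda_0$.*

(c) *There is a constant $c'>0$ such that, on the instances of* (b) *for $\lambda_0=1/3$ with $N$ large, performing one down iteration after every $r$ up iterations never terminates if $2\le r\le c'N$.*

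**Proof.** For (a), set $\lambda_0=1/2$ and take the cell of Lemma 1(b), for which $\alpha/(\alpha+\varphi+\psi)=51/100$. For (b), take the cell of Lemma 1(a). The ratio is then $(k+1)/(2k+4)$, which exceeds $\lambda_0$ for large $k$. In either case there is an integer $\kappa$ with

$$\lambda_1:=\frac{\alpha\kappa}{(\alpha+\varphi+\psi)\kappa+5}>\lambda_0.$$

Let $q=\kappa n$ with $n\ge11$. Then $N$, $A$ and $\Lambda$ are all $\Theta(n)$, and $\alpha q\ge\lambda_1\Lambda$.

If $X$ counts the down iterations in a block of length $2n$, then

$$\Pr(X\le\alpha+1)\le 2^{\alpha+1}\,\mathrm E\,2^{-X}=2^{\alpha+1}(1-\lambda/2)^{2n}\le 2^{\alpha+1}e^{-\lambda n}.$$

By Hoeffding's inequality, a block of length $\Lambda$ violates (R2) with probability at most $\exp(-2(\lambda_1-\lambda_0)^2\Lambda)$. Summing over the $t$ starting points and applying Lemma 2 gives (3).

In (c), condition (R1) holds when $r+1\le 2n/(\alpha+2)$. Condition (R2) holds for large $n$, since $\Lambda/3+1<\lambda_1\Lambda$. □

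Taking $t=\lfloor e^{c\lambda N}/2K\rfloor$ in (3) shows that the expected number of iterations is $e^{\Omega(N)}$ for each fixed $\lambda\in(0,1/2]$. The mirror image of the network covers $\lambda\in[1/2,1)$. Each iteration in these examples moves one unit of flow and changes a price by at most $2\varepsilon$, so large steps play no part in the failure.

### Limited use of down iterations

For zero costs and one unit of surplus, the frequency $1/N$ in Proposition 1 is of the right order.

**Proposition 2.** *Suppose that all costs are zero, the initial prices lie in $[0,N]$, and the total positive surplus is one. An execution with $k$ down iterations has at most $2N^2+3Nk+3k^2$ up iterations. Consequently, the method terminates within $9N^2$ iterations if at most $N$ of these are down iterations. Under λ-mixing with $\lambda\le1/(18N)$, it does so with probability at least $1-e^{-N/6}$.*

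**Proof.** A down iteration moves ⊖ to a node priced at most one higher than its previous node was. Hence the price at ⊖ never exceeds $N+k$. By feasibility there is a residual path from ⊕ to ⊖, so by (1) the price at ⊕ never exceeds $H=2N+k$. A down iteration lowers the least price in the network by at most 2, even with a degenerate change. So all prices are at least $-2k$.

Let $\Psi$ be the sum of $\min\{p_i,H\}$ over the nodes not occupied by ⊕. When ⊕ moves from $i$ to $j$ we have $p_j+1=p_i\le H$, so an up iteration increases $\Psi$ by at least one. A down iteration decreases it by at most $H+2k$. Since $\Psi$ starts nonnegative and never exceeds $NH$, there are at most $NH+k(H+2k)$ up iterations. This is the stated bound.

For $k\le N$ the bound is at most $8N^2<9N^2-N$, which gives the second claim. The last claim is Chernoff's bound for a binomial variable of mean at most $N/2$. □

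For this class of problems, periodic mixing therefore has its threshold at one down iteration per $\Theta(N)$ up iterations. Random mixing is fast with high probability for $\lambda\le1/(18N)$. It can be superpolynomial as soon as $\lambda N/\log N\to\infty$ with $\lambda\le1/2$.

## 4. The counter method in detail

In Section 3 all prices drift upward without bound, because ⊖ repeatedly escapes to a higher home. We now define a method in which no mixture of steps can carry the state past a solution.

### Counters and flows

Let $D_i$ be the sum of $u_e$ over the arcs $e$ incident to $i$, so that $\sum_iD_i=2U$. Node $i$ lists its incident arcs in any fixed order, and gives each arc $e$ a block of $u_e$ consecutive *slots*. The slots are numbered $1,\dots,D_i$, and the pattern is repeated periodically over all the integers.

Define $n_{ie}$ by $n_{ie}(0)=0$ and

$$n_{ie}(k)-n_{ie}(k-1)=\begin{cases}1&\text{if slot } k \text{ of node } i \text{ belongs to } e,\\ 0&\text{otherwise.}\end{cases}$$

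The state of the method is an integer vector $x$ with one *counter* $x_i$ per node. It determines both the prices and the flows. For a node $i$ and an arc $e=(i,j)$, let

$$p_i(x)=\lfloor x_i/D_i\rfloor, \tag{4}$$

$$f_e(x)=b_e+\big[\,n_{ie}(x_i)-n_{je}(x_j)-a_eu_e\,\big]_0^{u_e}, \tag{5}$$

where $[\,\cdot\,]_0^{u}$ denotes projection on the interval $[0,u]$.

We write $g(x)$ for the surplus vector of $f(x)$, and call $x$ a *solution* if $g(x)=0$. We write $\mathbf 1_i$ for the $i$th unit vector, and $D$ for the vector of the $D_i$. The method has two operations.

**Up step.** At a node with $g_i(x)>0$, set $x_i:=x_i+1$.

**Down step.** At a node with $g_i(x)<0$, set $x_i:=x_i-1$.

A step changes one of the counts $n_{ie}$, at most one flow, and at most two surpluses. It uses only local information and takes $O(1)$ time.

### Basic lemmas

**Lemma 3.** *For every integer vector $x$:*

(a) *$f(x)$ and $p(x)$ satisfy 1-CS.*

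(b) *Increasing $x_i$ by one either leaves the flow unchanged, or moves one unit of surplus from $i$ to the other end of the arc that owns slot $x_i+1$.*

(c) *If $x\le y$ and $x_i=y_i$, then $g_i(x)\le g_i(y)$.*

(d) *$f(x+D)=f(x)$.*

**Proof.** By (4) we have $u_ep_i\le n_{ie}(x_i)\le u_e(p_i+1)$. So the expression in brackets in (5) lies between $u_e(p_i-p_j-a_e-1)$ and $u_e(p_i-p_j-a_e+1)$. If $f_e<c_e$, it is less than $u_e$, and integrality gives $p_i-p_j\le a_e+1$. If $f_e>b_e$, it is positive, and $p_i-p_j\ge a_e$. This proves (a).

Part (b) is immediate from (5). Part (c) follows by raising the other counters one unit at a time. Adding $D$ to $x$ adds $u_e$ to both counts in (5), which gives (d). □

**Lemma 4.** *Let $y$ be a solution. Each of the relations $x\le y$ and $x\ge y$ is preserved by both kinds of step.*

**Proof.** If $x\le y$ and $x_i=y_i$, then $g_i(x)\le0$ by Lemma 3(c), so node $i$ cannot take an up step. The other case is symmetric. □

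Let $x^0$ be the initial state and let $p^0=p(x^0)$. Let $\gamma\ge0$ be an integer such that some feasible flow $f^0$ satisfies γ-CS with $p^0$. Put

$$L=N(\gamma+1),\qquad W=2UL.$$

The method does not need to know these numbers.

**Proposition 3.** *Up steps alone terminate after at most $W$ steps. Whatever their order, they end at the same solution $\bar x$, which is the least solution above $x^0$. Under any mixture of up and down steps from $x^0$, the state satisfies*

$$\bar x-LD\le x\le\bar x. \tag{6}$$

**Proof.** Suppose that only up steps have been taken, and that $g_i>0$. A conformal decomposition of $f^0-f$ contains a simple path from $i$ to a node $j$ with $g_j<0$. This path is residual for $f$, and its reverse is residual for $f^0$. If its cost is $\ell$, summing (1) in the two directions gives

$$p_i-p_j\le\ell+(N-1),\qquad p^0_j-p^0_i\le-\ell+(N-1)\gamma.$$

Up steps never make a nonnegative surplus negative. So $j$ has taken no step, and $p_j=p_j^0$. Adding the two inequalities, we obtain

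$$p_i\le p_i^0+(N-1)(\gamma+1)\le p_i^0+L-1.$$

(This is the argument of [5, Lemma 5].) After the step at $i$ we therefore have $x_i\le D_i(p_i^0+L)\le x_i^0+LD_i$.

Thus up steps end, after at most $W$ steps, at a solution $\bar x$ with $x^0\le\bar x\le x^0+LD$. By Lemma 4, $\bar x$ lies below every solution above $x^0$, so it does not depend on the order.

By Lemma 3(d), $\bar x-LD$ is also a solution. Hence (6) holds initially, and Lemma 4 preserves it. □

### Outdated information

The first part of Proposition 3 extends to totally asynchronous operation. Suppose that only up steps are used, and that each node computes its surplus from possibly outdated counters of its neighbors. These are no larger than the current counters. By Lemma 3(c) the node can only underestimate its surplus, so every step it takes is a valid up step.

If every node keeps trying to step, and old information is eventually replaced, the method therefore reaches the same $\bar x$ after the same number of steps. The results on mixing below assume current information.

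## 5. Complexity analysis of mixing

### Random mixing

**Proposition 4.** *Suppose that each step is, independently, a down step with probability $\lambda\in[0,1]$. The node may be chosen in any way among those of the required sign, with knowledge of the past and of the current toss. Then the expected number of steps is at most*

$$\min\Big\{W^2,\ \frac{W}{|1-2\lambda|}\Big\},$$

*where the second term is omitted if $\lambda=1/2$.*

**Proof.** Before termination there are nodes of both signs, so the required step is always available. By (6), the quantity

$$S=\sum_i(x_i-\bar x_i+LD_i)$$

stays in $[0,W]$. An up step adds one to it, and a down step subtracts one.

Let $\lambda\le1/2$. Given the past, a step increases $S$ by $1-2\lambda$ in expectation, and increases $S^2$ by $2S(1-2\lambda)+1\ge1$ in expectation. Let $\tau$ be the number of steps. Summing over the first $\min\{\tau,t\}$ steps gives

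$$(1-2\lambda)\,\mathrm E\min\{\tau,t\}\le W,\qquad \mathrm E\min\{\tau,t\}\le W^2.$$

Now let $t\to\infty$. For $\lambda>1/2$, use $W-S$ in place of $S$. □

No central coin is needed. Suppose that a node steps at Poisson rate $g_i$ when $g_i>0$, and at rate $\rho|g_i|$ when $g_i<0$. Since the surpluses sum to zero, the directions are independent tosses with $\lambda=\rho/(1+\rho)$.

### Arbitrary mixing

An adversary can still make the counter method cycle. Take a directed cycle of length at least three, with zero costs and supplies and bounds $[0,1]$. Let each node list its outgoing arc first. For $x\in\{0,1\}^N$ we have $f_{i,i+1}=x_i$ and $g_i=x_{i-1}-x_i$. Starting from a unit vector, alternate up and down steps move the single 1 around the cycle forever.

This problem has more than one optimal flow. We show that, when the costs are scaled as in (F1), such ties are the only obstruction. The star of Section 3 shows that the corresponding statement for ε-relaxation is false.

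A *round* is a block of consecutive steps during which every node either takes a step or has zero surplus at some moment. Within a round, some nodes may step arbitrarily more often than others. An infinite execution that never permanently neglects a node of nonzero surplus contains infinitely many successive rounds.

**Proposition 5.** *Suppose that all costs are multiples of $N+1$ and that the optimal flow is unique. Then under every choice of directions and nodes, the counter method terminates within $N(W+U)$ rounds.*

**Proof.** By Lemma 3(a) and (F1), all solutions have the same flow.

We use two measures of progress. The first is the total positive surplus $G$. No step increases it, and comparison with a feasible flow shows that $G\le U$. The second is a solution $y\ge x$, which we call the *ceiling*. It is initially $\bar x$, and it remains above $x$ by Lemma 4. We *lower* the ceiling when we replace it by a solution $y'\ne y$ with $x\le y'\le y$. By (6), this can happen at most $W$ times.

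It therefore suffices to show that in any $N$ successive rounds, either $G$ decreases or the ceiling can be lowered. Fix $y$, and suppose that $G$ stays positive and constant during these rounds.

Call node $i$ *low* when $x_i<y_i$. Let $e(i)$ be the arc that owns slot $y_i$ of node $i$, and let $\sigma(i)$ be its other end. Call $i$ *loose* if $f(y-\mathbf 1_i)=f(y)$. If $i$ is not loose, then

$$g(y-\mathbf 1_i)=\mathbf 1_i-\mathbf 1_{\sigma(i)}. \tag{7}$$

*Claim. If $i$ is not loose and is low at some moment, then $i$ and $\sigma(i)$ are low simultaneously at some moment no later than the end of the next complete round.*

Let $j=\sigma(i)$, and suppose that $i$ is low while $j$ is not. As long as this lasts, Lemma 3(c) and (7) give

$$g_j(x)\le g_j(y-\mathbf 1_i)=-1.$$

So it cannot last throughout a round. It can end in two ways: by a down step at $j$, or by an up step at $i$ from $y_i-1$ to $y_i$.

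The flow on $e(i)$ depends only on the counters of $i$ and $j$. In the second case it therefore changes exactly as it does between $y-\mathbf 1_i$ and $y$. This moves a unit from a node of positive surplus to a node of negative surplus, and decreases $G$. Hence the first case occurs, and the claim follows.

Since $x$ is not a solution, some node $i_0$ is low at the start of the first round. Follow the sequence $i_{k+1}=\sigma(i_k)$ until it reaches a loose node or repeats a node. This takes at most $N$ applications of $\sigma$. By the claim, each consecutive pair in the sequence is simultaneously low at some moment of the $N$ rounds.

If the sequence reaches a loose node $i$, then $y-\mathbf 1_i$ is a solution. It lowers the ceiling at a moment when $i$ is low.

Otherwise the sequence enters a cycle $Z$ of $\sigma$ with no loose node. Put $y'=y-\sum_{i\in Z}\mathbf 1_i$. Suppose first that the arcs $e(i)$, $i\in Z$, are distinct. Passing from $y$ to $y'$ then changes exactly one count on each of these arcs, and no other count. The changes (7) add up to zero, so $y'$ is a solution with $f(y')\ne f(y)$. This is impossible.

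Two of the arcs must therefore coincide, which means that $Z=\{i,j\}$ and $e(i)=e(j)$. Both counts on this arc decrease by one, so $f(y')=f(y)$ and $y'$ is a solution. It lowers the ceiling at a moment when $i$ and $j$ are both low. □

## 6. Scaling procedures

### Cost scaling

We use the scheme of [5, Section 5]. Let $M=\lfloor\log_2((N+1)C)\rfloor+1$. For $m=1,\dots,M$, let $a(m)$ be the vector $(N+1)a/2^{M-m}$ rounded toward zero. Then, componentwise,

$$|a(1)|\le1,\qquad |a(m+1)-2a(m)|\le1,\qquad a(M)=(N+1)a. \tag{8}$$

Phase $m$ runs the counter method to termination with costs $a(m)$. The first phase starts from $x=0$. Each later phase starts from $x_i=2p_iD_i$, where $p$ is the final price vector of the preceding phase.

**Proposition 6.** *Under the mixing of Proposition 4, the scaled counter method finds an optimal flow in expected time*

$$O\Big(\min\Big\{N^2U^2,\ \frac{NU}{|1-2\lambda|}\Big\}\log NC\Big).$$

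*For unit capacities, and in particular for the assignment problem, this is $O(NA\log NC)$ for every fixed $\lambda\ne1/2$.*

**Proof.** By (8), every feasible flow satisfies 1-CS with the initial prices of the first phase. In a later phase, the final flow of the preceding phase satisfies 3-CS with the initial prices. So we may take $\gamma=3$ and $W=8NU$ in every phase. Setting up a phase takes $O(A)$ time, and $A\le U$. The time bound follows from Proposition 4, and optimality from (8) and (F1). □

### Perturbed costs

To apply Proposition 5 in every phase, we make the optimal flows unique by perturbing the costs. The isolation argument is that of Gamarnik, Shah and Wei [13].

Fix $\delta\in(0,1)$ and let $R=\lceil2AM/\delta\rceil$. For each arc, choose $\xi_e$ independently and uniformly from $\{0,\dots,R-1\}$. In phase $m$, use the costs

$$\hat a(m)=(N+1)\big(R\,a(m)+\xi\big).$$

**Proposition 7.** *With probability at least $1-\delta$ over $\xi$, the following holds. Under every choice of directions and nodes, even one made with knowledge of $\xi$, the perturbed scaled method finds an optimal flow of* (MCF) *within $O(N^3AU\delta^{-1}\log^2NC)$ rounds.*

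**Proof.** Fix a phase. If its optimal flow is not unique, there are two optimal vertices. Some flow bound is then tight at one of them and not at the other.

Fix all costs except that of an arc $e$. If some optimal flow has $f_e=b_e$, then at every larger cost of $e$ all optimal flows have $f_e=b_e$. So at most one value of $\xi_e$ admits both an optimal flow with $f_e=b_e$ and one with $f_e>b_e$. The same holds for the bound $c_e$. Hence all $M$ phases have unique optimal flows, except with probability at most $2AM/R\le\delta$.

By (8), the entries of $\hat a(1)$ and of $\hat a(m+1)-2\hat a(m)$ are less than $2(N+1)R$ in absolute value. We may therefore take $\gamma=2(N+1)R+2$, which gives $W=O(N^2RU)$. By Proposition 5, each phase takes $O(N^3RU)$ rounds. Summing over the phases gives the stated bound.

The final flow is optimal for the costs $R(N+1)a+\xi$. A simple residual cycle of negative cost under $a$ would have cost at most $-R(N+1)+N(R-1)<0$ under these costs. So no such cycle exists, and the flow is optimal for (MCF). □

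### Large capacities

The dependence on $U$ can be removed by capacity scaling in the manner of [10]. First shift the lower bounds to zero. Add a node $o$, an arc $(o,i)$ of capacity $s_i$ and cost $-(NC+1)$ for each $s_i>0$, and an arc $(i,o)$ of capacity $-s_i$ and cost zero for each $s_i<0$. Set all supplies to zero. Since (MCF) is feasible, an optimal circulation saturates the new arcs and solves it. Let $A'=O(A)$ be the new number of arcs.

Suppose that $f$ is an integer optimal circulation for the capacities $\lfloor c/2\rfloor$. Let $f'$ be an integer optimal circulation for the capacities $c$, chosen as close as possible to $2f$ in the $\ell_1$ norm. Then $f'-2f$ is a conformal sum of unit cycles, each of negative cost.

Since $2f$ is optimal for the capacities $2\lfloor c/2\rfloor$, each of these cycles increases the flow on some arc with $2f_e=2\lfloor c_e/2\rfloor$. Such an arc has room for at most one cycle. There are thus at most $A'$ cycles, and we may confine every arc flow to within $A'$ of $2f$.

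After deleting arcs with fixed flow and isolated nodes, we obtain one feasible problem with $U=O(A^2)$ for each bit of the capacities. Applying Proposition 6 or Proposition 7 to each, with $\delta$ divided by the number of bits in the latter case, gives bounds polynomial in the input length (and $1/\delta$) for arbitrary integer data.

## 7. Conclusions

The failure of mixed ε-relaxation does not depend on exact timing. It persists for an exponential time under every fixed coin, with small data and a single unit of surplus. The counter method avoids it by making the flow a monotone function of the node variables, so that every solution is a barrier to steps in both directions. For unit capacities, any fixed biased coin then costs only a constant factor in the complexity bound. With a unique optimum and $\varepsilon=1/(N+1)$, no coin is needed for termination.

Several questions remain. Our lower bound uses chosen initial prices and tie-breaking orders. It does not cover random tie-breaking, a fair coin with zero costs, or the forward and reverse auction of [4]. For the counter method, we do not know whether the bound for a fair coin is tight, or whether Proposition 7 has a deterministic counterpart. Propositions 5 and 7 bound rounds and not individual steps. Finally, we have shown only that down steps can be made safe. Whether they make the counter method faster is a matter for computational experiment, which we have not undertaken.
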